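\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\KL}{\mathrm{KL}}

\title{Minimax Rates of Aggregation for Arbitrary Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

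\begin{document}
\maketitle

\begin{abstract}
We study the aggregation of $N$ predictors from $n$ i.i.d.\ examples, together with its adversarial counterpart, prediction with expert advice. We determine the minimax rates of both problems, up to universal constants, for every loss that is continuous on a compact set of actions. The outcome space is arbitrary, and the loss need not be smooth or bounded. For $n\ge\log N$, the excess risk and the regret per round are both of order $\omega(\log N/n)$, where $\omega$ is a \emph{two-point modulus} of the Bayes risk. This answers a question of Haussler, Kivinen and Warmuth (1998), and shows that mixability is necessary for distribution-free rates of order $1/n$.
\end{abstract}

\section{Introduction}

\emph{Aggregation} is the task of combining $N$ given predictors into one that does nearly as well as the best of them. It arises whenever trained models are combined on held-out data, and its sequential version, \emph{prediction with expert advice}, is a basic building block of online learning. The difficulty of the task depends on the loss: with $n$ examples, the optimal excess risk is of order $\log N/n$ for the logarithmic and bounded squared losses, and of order $\sqrt{\log N/n}$ for the absolute loss. We ask what it is for an arbitrary loss.

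To be specific, let $\ell(a,y)$ be the loss of action $a\in\A$ on outcome $y\in\Y$. In the statistical problem, the learner knows predictors $f_1,\dots,f_N:\X\to\A$, sees $n$ examples from an unknown distribution on $\X\times\Y$, and returns a possibly randomized predictor $\hat f$. We write $\Exc(N,n)$ for the minimax value of
$$\E\,\ell(\hat f(X),Y)-\min_{i\le N}\E\,\ell(f_i(X),Y),$$
with no restriction on the predictors or the distribution. In the sequential problem an adversary chooses both the advice and the outcomes, and $\Reg(N,n)$ is the minimax regret over $n$ rounds.

\citet{hkw} analyzed $\Reg(N,n)$ for smooth losses satisfying certain curvature conditions, mainly with binary outcomes, and posed the problem of finding tight bounds for general losses and outcome spaces. On the statistical side, mixability and its relatives are known to be sufficient for fast rates, and \citet{mehta} and \citet{fast} ask how far such conditions characterize the optimal rates. We settle the first question up to universal constants, and the second in the distribution-free case. Our results are the following.

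\begin{itemize}
\item For every loss and all $n\ge\log N$,
$$\Exc(N,n)\ \asymp\ \frac{\Reg(N,n)}{n}\ \asymp\ \omega\Big(\frac{\log N}{n}\Big).$$
Here $\omega(\epsilon)$ is the largest Jensen gap of the Bayes risk between two distributions at Jensen--Shannon divergence at most $\epsilon$. The constants are $1/30$ and $28$, whatever the scale of the loss or the size of $\Y$. A second formula covers $n\le\log N$. Thus, for every loss, i.i.d.\ data are as hard as adversarial data, and the rates for two predictors determine the rates for $N$ predictors once $n\ge\log N$.

\item The rate is $0$ if one action dominates all others, and otherwise it is never $o(1/n)$. It is $O(1/n)$ if and only if the loss is mixable. For finite-valued losses on finitely many outcomes, it is of order $n^{-1/2}$ if and only if two Bayes actions can \emph{tie}. Every exponent in $(0,1]$ occurs. For instance, the loss $(1-|y-a|)^{-\alpha}-1$, which falls outside all the cases treated by \citet{hkw}, has minimax regret of order $n^{\alpha/(1+\alpha)}(\log N)^{1/(1+\alpha)}$.
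\end{itemize}

The main difficulty lies in the upper bound. A quantity defined by two distributions naturally controls two experts, and combining $N$ experts in pairs gives only $\log N\cdot\omega(1/n)$ per round, which is already suboptimal for the absolute loss. We apply this suboptimal scheme to an auxiliary problem, built from a one-shot source code, in which the relevant expert has a short description. The result is an inequality between Bayes risk and mutual information, and the optimal bound follows from it by duality.

Our statistical bounds are in expectation, and we do not identify sharp leading constants.

\subsection*{Further Background and Related Work}

The Aggregating Algorithm of \citet{vovk90} has regret $O(\log N)$ for mixable losses. \citet{vovk98} characterized, for general losses, all attainable guarantees of the form $c\cdot(\text{best loss})+c'\log N$. These do not involve the horizon, and leave open how regret grows with $n$ when mixability fails. That growth was determined for the absolute loss by \citet{cfhhsw}. For finite outcome spaces, \citet{kv} showed that convexity gives sublinear regret, and regret $O(\sqrt n)$ if the loss is bounded. \citet{aabr} expressed the regret of online convex optimization through Jensen gaps of the Bayes risk, and linked smoothness to logarithmic regret and non-differentiability to regret $\Omega(\sqrt n)$.

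For i.i.d.\ data, optimal rates are known for the squared loss \citep{tsybakov}, for various exp-concave losses \citep{catoni,jrt}, and for a scale of classification losses \citep{lecue}. The closest work to ours is \citet{audibert}. He gives a general upper bound based on approximate mixability, gives general hypercube lower bounds based on Jensen gaps, and shows that they match for several families, including the $L_q$ and entropy losses. Our algorithm and our lower-bound construction are of these two types. What is new is that the two bounds match for \emph{every} loss.

For finite outcome spaces, mixability was related to the curvature of the Bayes risk relative to Shannon entropy by \citet{verw} and \citet{mw}. Our formula for the mixability constant extends theirs. Comparing Bayes risk with information goes back to \citet{degroot} and \citet{stratonovich}. Two-point moduli characterize rates in functional estimation \citep{donoho}, and the decision-estimation coefficient \citep{dec} plays a similar role in interactive problems, though its general upper and lower bounds differ by a model-complexity term analogous to $\log N$. Trees of two-expert algorithms are a familiar device; see \citet{koolen} for linear losses. The source code we use is that of \citet{li}, which builds on \citet{harsha}.

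\section{Setup and Definitions}

Let $\Y$ be a measurable space whose singletons are measurable, and let $\ell:\A\times\Y\to[0,\infty]$. We work throughout under regularity conditions of the kind used by \citet{vovk98}.

\begin{assumption}
The set $\A$ is a compact metric space. The loss is continuous in $a$, as a map into $[0,\infty]$, and measurable in $y$. Some action has finite loss on every outcome.
\end{assumption}

A \emph{decision} is a Borel probability measure $\nu$ on $\A$, with loss $\ell(\nu,y)\doteq\int\ell(a,y)\,d\nu(a)$. Actions are identified with point masses. Under the weak topology, decisions form a compact metrizable space on which $\ell(\cdot,y)$ is affine and lower semicontinuous. Learners output decisions; deterministic learners are discussed in Remark~\ref{rem:det}.

\medskip\noindent{\bf The two problems.} Fix integers $N\ge2$ and $n\ge1$. The definitions are phrased so that infinite losses are never subtracted.

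\begin{definition}
The {\bf minimax excess risk} $\Exc(N,n)$ is the infimum of all $r\ge0$ with the following property. For every measurable space $\X$ and all measurable $f_1,\dots,f_N:\X\to\A$, some learner maps $n$ i.i.d.\ copies of $(X,Y)$ to a decision-valued function $\hat f$ such that, whatever the law of $(X,Y)$,
$$\E\,\ell(\hat f(X),Y)\le\min_i\E\,\ell(f_i(X),Y)+r.$$
\end{definition}

\begin{definition}
In each round $t\le n$, a strategy sees advice $a_{t,1},\dots,a_{t,N}\in\A$, chooses a decision $\nu_t$, and then sees $y_t\in\Y$. The {\bf minimax regret} $\Reg(N,n)$ is the infimum of all $r\ge 0$ such that some strategy always ensures $\sum_t\ell(\nu_t,y_t)\le\min_i\sum_t\ell(a_{t,i},y_t)+r$.
\end{definition}

\noindent{\bf Bayes risk and information.} The letters $P,Q$ denote finitely supported distributions on $\Y$. We put $\ell(\nu,P)\doteq\E_{Y\sim P}\ell(\nu,Y)$. The \emph{Bayes risk} $B(P)\doteq\min_{a}\ell(a,P)$ is finite and concave, and $\ell(\nu,P)\ge B(P)$ for all decisions $\nu$. A minimizer is a \emph{Bayes action} for $P$. We write $\log$ for $\log_2$, and Shannon entropy $H$, mutual information $I$ and $\KL$ divergence are measured in bits.

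A \emph{finite pair} is a pair of random variables $(W,Y)$ taking finitely many values, with $Y\in\Y$. We write $P_Y$ for the law of $Y$, and $P_w$ for its law given $W=w$. The \emph{gain} from observing $W$ is
$$G(W;Y)\doteq B(P_Y)-\E B(P_W)\ \ge 0.$$
Replacing $B$ by $H$ in this expression gives $I(W;Y)$.

\medskip\noindent{\bf Asymptotic notation.} The symbols $\lesssim$ and $\asymp$ hide constant factors only. These are universal in Theorem~\ref{thm:main} and in \eqref{eq:law}. Elsewhere they may depend on the loss.

\section{Main Results}

The rates are expressed through the following quantities. For two distributions, let
$$J(P,Q)\doteq B\Big(\frac{P+Q}2\Big)-\frac{B(P)+B(Q)}2,\qquad \JS(P,Q)\doteq H\Big(\frac{P+Q}2\Big)-\frac{H(P)+H(Q)}2 .$$
These equal $G(W;Y)$ and $I(W;Y)$ when a fair coin $W$ decides whether $Y$ is drawn from $P$ or from $Q$. In particular $\JS\le1$.

\begin{definition}
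The {\bf two-point modulus} of the loss is
$$\omega(\epsilon)\doteq\sup\{J(P,Q):\JS(P,Q)\le\epsilon\},\qquad 0<\epsilon\le1 .$$
For an integer $b\ge1$, the {\bf $b$-bit gain} $\Gamma_b$ is the supremum of $G(W;Y)$ over finite pairs in which $W$ takes at most $2^b$ values.
\end{definition}

\subsection{Arbitrary Loss, Minimax Rates}

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $n\ge1$. The following hold in $[0,\infty]$.
\begin{enumerate}
\item[\rm(i)] If $n\ge\log N$, then both $\Exc(N,n)$ and $\Reg(N,n)/n$ lie between
$$\frac1{30}\,\omega\Big(\frac{\log N}n\Big)\qquad\text{and}\qquad28\,\omega\Big(\frac{\log N}n\Big).$$
\item[\rm(ii)] If $n\le\log N$, then both lie between $\Gamma_b/4$ and $10\,\Gamma_b$, where $b=\lfloor(\log N)/n\rfloor$.
\end{enumerate}
\end{theorem}

For intuition, the index of the best predictor carries $\log N$ bits, so over $n$ rounds the outcomes can reveal at most $\log N/n$ bits about it per round. The learner pays the gain that this information would have brought. Part (i) says that, below one bit, no way of encoding the information is much more costly than a fair coin choosing between two distributions. Together with \eqref{eq:scale} below, it gives a scaling law valid for all losses:
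\begin{equation}\label{eq:law}
\Reg(N,n)\asymp\log N\cdot\Reg\big(2,\lceil n/\log N\rceil\big),\qquad n\ge\log N .
\end{equation}
A separate formula is needed in (ii). For the logarithmic loss on $K$ outcomes, $J\le1$, while $\Gamma_b=\min\{b,\log K\}$.

\begin{remark}[Deterministic learners]\label{rem:det}
Suppose that for all $a,a'$ some action $a''$ satisfies $\ell(a'',\cdot)\le\frac12\ell(a,\cdot)+\frac12\ell(a',\cdot)$, as holds for convex losses. Then every decision is dominated by an action, so deterministic strategies also have minimax regret $\Reg(N,n)$. For every other loss, deterministic strategies suffer regret $\Omega(n)$ with two experts. See Appendix~\ref{app:rest}.
\end{remark}

For binary outcomes, the modulus can often be read off the second derivative of $B$. We identify a distribution with $t=\Prob(Y=1)$ and put $\bar t\doteq\min\{t,1-t\}$.

\begin{proposition}\label{prop:binary}
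Let $\psi:(0,1]\to(0,\infty)$ be such that $\psi(t)/t$ is nonincreasing and $\psi(t)/t^\beta$ is nondecreasing for some $\beta>0$. Suppose $\Y=\{0,1\}$, and that $B$ is continuous on $[0,1]$ and $C^2$ on $(0,1)$ with $-B''(t)\asymp\psi(\bar t)/\bar t^{\,2}$. Then $\omega\asymp\psi$.
\end{proposition}

In the following examples, $n\ge\log N$.

\begin{example}[Inverse powers]
Let $\A=[0,1]$, $\Y=\{0,1\}$ and $\ell(a,y)=(1-|y-a|)^{-\alpha}-1$ with $\alpha>0$. Put $\beta=1/(1+\alpha)$ and $S=t^\beta+(1-t)^\beta$. Then $B(t)=S^{1/\beta}-1$, and
$$-B''(t)=(1-\beta)\,S^{1/\beta-2}\,\big(t(1-t)\big)^{\beta-2}.$$
Hence $\omega(\epsilon)\asymp\epsilon^\beta$ and $\Reg(N,n)\asymp n^{\alpha/(1+\alpha)}(\log N)^{1/(1+\alpha)}$. For $\alpha>1$ this strictly convex loss is harder than the absolute loss.
\end{example}

\begin{example}[Polylogarithmic regret]
For $\gamma>0$, let $\psi(t)=t\ln^\gamma(e^{2\gamma}/t)$, which satisfies the conditions above with $\beta=1/2$. Let $B$ solve $-B''(t)=\psi(\bar t)/\bar t^{\,2}$ with $B(0)=B(1)=0$. It is the Bayes risk of the proper loss $\ell(a,y)=B(a)+(y-a)B'(a)$, extended by continuity to $a\in\{0,1\}$. For this loss, $\Reg(N,n)\asymp\log N\cdot\log^\gamma(2n/\log N)$.
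\end{example}

\begin{example}[Bounded losses]
Let $\A=[-1,1]$, $\Y=\{-1,1\}$ and $\ell(a,y)=1-ay+|a|^r/r$ with $r>2$. Put $s=r/(r-1)$. A distribution with mean $m$ has Bayes risk $1-|m|^s/s$, whose derivative is $(s-1)$-H\"older. So, by \eqref{eq:chi}, two distributions with means $m,m'$ satisfy $J\lesssim|m-m'|^s\lesssim\JS^{s/2}$. The means $\pm\sqrt\epsilon$ give $\JS\le\epsilon$ and $J=\epsilon^{s/2}/s$. Hence $\Exc(N,n)\asymp(\log N/n)^{s/2}$, and $s/2$ ranges over $(1/2,1)$.
\end{example}

\subsection{Trivial, Fast and Slow Regimes}

We next identify the losses for which the rate takes one of its familiar forms.

\begin{definition}
An action $a^*$ is {\bf dominant} if $\ell(a^*,y)\le\ell(a,y)$ for all $a,y$. The loss {\bf admits a tie} if some $P$ has two Bayes actions whose losses differ somewhere on the support of $P$. For $\eta>0$, the loss is {\bf $\eta$-mixable} if, for every finite list of actions $a_i$ and every probability vector $\pi$, some decision $\nu$ satisfies
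$$\ell(\nu,y)\le-\frac1\eta\ln\sum_i\pi_ie^{-\eta\ell(a_i,y)}\qquad\text{for all }y .$$
It is {\bf mixable} if this holds for some $\eta>0$.
\end{definition}

\begin{theorem}\label{thm:regimes}
Let $\kappa\doteq\sup_{P\ne Q}J(P,Q)/\JS(P,Q)\in[0,\infty]$.
\begin{enumerate}
\item[\rm(i)] We have $\kappa=0$ if and only if there is a dominant action. In that case $\Exc=\Reg=0$.
\item[\rm(ii)] The loss is $\eta$-mixable if and only if $\eta\kappa\le\ln2$. Moreover, for every $N\ge2$,
$$\frac{\kappa\log N}{30}\le\liminf_{n\to\infty}n\,\Exc(N,n)\le\limsup_{n\to\infty}n\,\Exc(N,n)\le28\,\kappa\log N .$$
In particular, $n\,\Exc(2,n)\to\infty$ for every loss that is not mixable.
\item[\rm(iii)] Suppose $\Y$ is finite and $\ell$ is finite-valued. If the loss admits a tie, then $\Exc(N,n)\asymp\sqrt{\log N/n}$ for $n\ge\log N$. Otherwise $\Exc(N,n)=o(\sqrt{\log N/n})$ as $\log N/n\to0$.
\end{enumerate}
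\end{theorem}

\begin{remark}[General learning problems]
For $N=2$, our lower bound uses a one-point space $\X$ and compares the learner with a Bayes action. It therefore applies to any statistical learning problem, with $\A$ the set of hypotheses and $\Y$ the set of examples. If some learner has expected excess risk $O(1/n)$ relative to $\A$, uniformly over all distributions, then the loss is mixable.
\end{remark}

\section{Overview of Analysis}

Sections~\ref{sec:upper} and~\ref{sec:lower} state four lemmas, whose proofs are in the appendix. The theorems are derived from them in Sections~\ref{sec:pf1} and~\ref{sec:pf2}.

\subsection{Supporting Upper-Bounds}\label{sec:upper}

All upper bounds use Vovk's Aggregating Algorithm, with a temperature $\lambda>0$ and a slack $\delta\ge0$. We let the experts output decisions, so that copies of the algorithm can serve as experts for one another.

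\begin{alg}\label{alg}
At round $t$, let $\nu_{t,1},\dots,\nu_{t,N}$ be the advice, and let $\pi_t$ be the probability vector with $\pi_{t,i}\propto2^{-\sum_{s<t}\ell(\nu_{s,i},y_s)/\lambda}$. Play a decision $\nu_t$ such that
\begin{equation}\label{eq:subst}
\ell(\nu_t,y)\le\delta-\lambda\log\sum_i\pi_{t,i}\,2^{-\ell(\nu_{t,i},y)/\lambda}\qquad\text{for all }y\in\Y .
\end{equation}
If every expert has already suffered infinite loss, play a fixed action.
\end{alg}

\begin{lemma}[From information to regret]\label{lem:dual}
Suppose $G(W;Y)\le\lambda I(W;Y)+\delta$ for all finite pairs in which $W$ takes at most $N$ values. Then \eqref{eq:subst} has a solution for all weights and all advice, and Algorithm~\ref{alg} has regret at most $\lambda\log N+n\delta$. Furthermore, $\Exc(N,n)\le\lambda\log N/n+\delta$.
\end{lemma}

It remains to prove such inequalities. We begin with two values of $W$.

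\begin{lemma}[Two values]\label{lem:two}
For $0<\epsilon\le1$ and every finite pair in which $W$ takes at most two values,
$$G(W;Y)\le\omega(\epsilon)\Big(\frac{I(W;Y)}\epsilon+2\Big).$$
\end{lemma}

The proof reveals $W$ through fair coin flips, each carrying at most $\epsilon$ bits about $Y$. Taking $W$ uniform in the lemma gives
\begin{equation}\label{eq:scale}
\omega(\epsilon')\le\Big(\frac{\epsilon'}\epsilon+2\Big)\,\omega(\epsilon)\qquad\text{for all }\epsilon,\epsilon'\in(0,1].
\end{equation}

The next lemma is the main step. It removes the restriction on $W$ at the cost of a constant factor.

\begin{lemma}[Any number of values]\label{lem:many}
For every finite pair, every $0<\epsilon\le1$ and every integer $b\ge1$,
$$\text{\rm(a)}\ \ G(W;Y)\le\omega(\epsilon)\Big(\frac{12\,I(W;Y)}\epsilon+16\Big),\qquad\text{\rm(b)}\ \ G(W;Y)\le\Gamma_b\Big(\frac{2\,I(W;Y)}b+6\Big).$$
\end{lemma}

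To see why (a) should hold, suppose $I(W;Y)\le\epsilon$ and take about $1/\epsilon$ independent copies of the pair. Together they share $O(1)$ bits. Given suitable randomness independent of the outcomes, the whole sequence of $W$'s can then be described in $O(1)$ bits on average. A tree of two-expert algorithms can therefore compete with an expert who knows this sequence, at an expected cost of $O(\omega(\epsilon))$ per round. But on i.i.d.\ outcomes, every strategy loses $G(W;Y)$ per round to that expert.

\subsection{Supporting Lower-Bounds}\label{sec:lower}

\begin{lemma}\label{lem:lower}
Both $\Exc(N,n)$ and $\Reg(N,n)/n$ are at least
\begin{enumerate}
\item[\rm(a)] $J(P,Q)/5$, whenever $\JS(P,Q)\le\lfloor\log N\rfloor/(2n)$;
\item[\rm(b)] $\Gamma_b/4$, whenever $b\ge1$ is an integer with $bn\le\log N$.
\end{enumerate}
\end{lemma}

Both parts place independent copies of a small problem on distinct points of $\X$, as in \citet{assouad}. In both, one of the $N$ predictors is Bayes optimal. So the rates of Theorem~\ref{thm:main} do not improve when the model is well specified.

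\subsection{Proof of Theorem~\ref{thm:main}: Minimax Rates}\label{sec:pf1}

{\bf(i) The case $n\ge\log N$.} Let $\epsilon=(\log N)/n$.

\smallskip\noindent$\bullet$ \emph{Upper bound.} We may assume $\omega(\epsilon)<\infty$. For any $c>\omega(\epsilon)$, Lemma~\ref{lem:many}(a) gives the hypothesis of Lemma~\ref{lem:dual} with $\lambda=12c/\epsilon$ and $\delta=16c$. Both quantities are then at most $\lambda\epsilon+\delta=28c$. Let $c\downarrow\omega(\epsilon)$.

\smallskip\noindent$\bullet$ \emph{Lower bound.} Since $\lfloor\log N\rfloor\ge\frac12\log N$, Lemma~\ref{lem:lower}(a) gives the lower bound $\omega(\epsilon/4)/5$. By \eqref{eq:scale}, $\omega(\epsilon/4)\ge\omega(\epsilon)/6$.

\medskip\noindent{\bf(ii) The case $n\le\log N$.} Here $b\le(\log N)/n\le2b$.

\smallskip\noindent$\bullet$ \emph{Upper bound.} For any finite $c>\Gamma_b$, apply Lemmas~\ref{lem:many}(b) and~\ref{lem:dual} with $\lambda=2c/b$ and $\delta=6c$. This gives the bound $10c$.

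\smallskip\noindent$\bullet$ \emph{Lower bound.} This is Lemma~\ref{lem:lower}(b).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:regimes}: Regimes}\label{sec:pf2}

By definition, $\omega(\epsilon)\le\kappa\epsilon$. Lemma~\ref{lem:two} gives $\omega(\epsilon)/\epsilon\ge J(P,Q)/(\JS(P,Q)+2\epsilon)$ for all $P,Q$. Hence
\begin{equation}\label{eq:limit}
\lim_{\epsilon\to0}\omega(\epsilon)/\epsilon=\kappa .
\end{equation}
If $\kappa<\infty$, letting $\epsilon\to0$ in Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:linear}
G(W;Y)\le\kappa\,I(W;Y)
\end{equation}
for two-valued $W$. Lemma~\ref{lem:chain}, applied to any binary tree, extends \eqref{eq:linear} to all finite pairs.

\medskip\noindent{\bf(i) Dominant actions.} A dominant action makes $B$ affine, so $\kappa=0$, and playing it gives $\Exc=\Reg=0$. Conversely, let $\kappa=0$, and take $W=Y$ uniform on a finite set $F$. By \eqref{eq:linear}, $B(P_Y)=\E\min_a\ell(a,Y)$. So a Bayes action for $P_Y$ minimizes $\ell(\cdot,y)$ for every $y\in F$. The closed sets $\arg\min_a\ell(a,y)$ thus have the finite intersection property, and by compactness they share a point.

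\medskip\noindent{\bf(ii) Mixability.} Put $\lambda=(\ln2)/\eta$. The inequality defining $\eta$-mixability is then \eqref{eq:subst} with $\delta=0$. If $\kappa\le\lambda$, it has a solution by \eqref{eq:linear} and Lemma~\ref{lem:dual}.

Conversely, assume $\eta$-mixability and take a finite pair. Let $\pi$ be the law of $W$, let $q(\cdot|y)$ be its law given $Y=y$, and let $a_w$ be a Bayes action for $P_w$. By mixability and Jensen's inequality, some $\nu$ satisfies
$$\ell(\nu,y)\le-\lambda\log\sum_w\pi_w2^{-\ell(a_w,y)/\lambda}\le\sum_wq(w|y)\,\ell(a_w,y)+\lambda\,\KL\big(q(\cdot|y)\,\|\,\pi\big)$$
on the support of $Y$. Averaging over $Y$ gives $B(P_Y)\le\E B(P_W)+\lambda I(W;Y)$, and hence $\kappa\le\lambda$. The bounds on $n\,\Exc(N,n)$ follow from \eqref{eq:limit} and Theorem~\ref{thm:main}.

\medskip\noindent{\bf(iii) Ties.} By Theorem~\ref{thm:main}, it suffices to estimate $\omega$. The loss is now bounded, by compactness.

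\smallskip\noindent$\bullet$ \emph{Upper bound.} Let $a,a'$ be Bayes actions for $P,Q$, and put $v=\ell(a',\cdot)-\ell(a,\cdot)$ and $M=(P+Q)/2$. Use $B(M)\le\frac12\ell(a,M)+\frac12\ell(a',M)$, then Cauchy--Schwarz and \eqref{eq:chi}:
$$J(P,Q)\le\frac14\sum_y\big(P(y)-Q(y)\big)v(y)\le\sqrt{\JS(P,Q)\,\E_Mv^2}.$$
So $\omega(\epsilon)\lesssim\sqrt\epsilon$. Now take any sequence of pairs with $\JS(P,Q)\to0$. Along a subsequence, $P$ and $Q$ converge to a common limit, and $a,a'$ converge to Bayes actions for that limit. If there is no tie, then $\E_Mv^2\to0$ along this subsequence. Hence $\omega(\epsilon)=o(\sqrt\epsilon)$.

\smallskip\noindent$\bullet$ \emph{Lower bound.} Let $a,a'$ tie at $P$, and again put $v=\ell(a',\cdot)-\ell(a,\cdot)$. Then $\E_Pv=0<\E_Pv^2$. With $s=\sqrt\epsilon/\max|v|$, the distributions $P_\pm=(1\pm sv)P$ satisfy $\JS(P_+,P_-)\le\epsilon$ by \eqref{eq:chi}. From $B(P_+)\le\ell(a,P_+)$ and $B(P_-)\le\ell(a',P_-)$ we get $J(P_+,P_-)\ge\frac s2\E_Pv^2$. Hence $\omega(\epsilon)\gtrsim\sqrt\epsilon$.\hfill$\square$

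\begin{thebibliography}{99}\small

\bibitem[Abernethy et~al.(2009)]{aabr}
J.~Abernethy, A.~Agarwal, P.~L. Bartlett, and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. In \emph{COLT}, 2009.

\bibitem[Assouad(1983)]{assouad}
P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris}, 296:1021--1024, 1983.

\bibitem[Audibert(2009)]{audibert}
J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. \emph{Annals of Statistics}, 37(4):1591--1646, 2009.

\bibitem[Catoni(2004)]{catoni}
O.~Catoni. \emph{Statistical Learning Theory and Stochastic Optimization}. Springer, 2004.

\bibitem[Cesa-Bianchi et~al.(1997)]{cfhhsw}
N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~P. Helmbold, R.~E. Schapire, and M.~K. Warmuth. How to use expert advice. \emph{Journal of the ACM}, 44(3):427--485, 1997.

\bibitem[Cover and Thomas(2006)]{cover}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

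\bibitem[DeGroot(1962)]{degroot}
M.~H. DeGroot. Uncertainty, information, and sequential experiments. \emph{Annals of Mathematical Statistics}, 33(2):404--419, 1962.

\bibitem[Donoho and Liu(1991)]{donoho}
D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19(2):633--667, 1991.

\bibitem[Foster et~al.(2021)]{dec}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem[Harsha et~al.(2010)]{harsha}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan. The communication complexity of correlation. \emph{IEEE Transactions on Information Theory}, 56(1):438--449, 2010.

\bibitem[Haussler et~al.(1998)]{hkw}
D.~Haussler, J.~Kivinen, and M.~K. Warmuth. Sequential prediction of individual sequences under general loss functions. \emph{IEEE Transactions on Information Theory}, 44(5):1906--1925, 1998.

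\bibitem[Juditsky et~al.(2008)]{jrt}
A.~Juditsky, P.~Rigollet, and A.~B. Tsybakov. Learning by mirror averaging. \emph{Annals of Statistics}, 36(5):2183--2206, 2008.

\bibitem[Kalnishkan and Vyugin(2008)]{kv}
Y.~Kalnishkan and M.~V. Vyugin. The weak aggregating algorithm and weak mixability. \emph{Journal of Computer and System Sciences}, 74(8):1228--1244, 2008.

\bibitem[Knuth and Yao(1976)]{knuth}
D.~E. Knuth and A.~C. Yao. The complexity of nonuniform random number generation. In \emph{Algorithms and Complexity: New Directions and Recent Results}. Academic Press, 1976.

\bibitem[Koolen(2013)]{koolen}
W.~M. Koolen. The Pareto regret frontier. In \emph{NeurIPS}, 2013.

\bibitem[Kuratowski and Ryll-Nardzewski(1965)]{krn}
K.~Kuratowski and C.~Ryll-Nardzewski. A general theorem on selectors. \emph{Bull. Acad. Polon. Sci.}, 13:397--403, 1965.

\bibitem[Lecu\'e(2007)]{lecue}
G.~Lecu\'e. Suboptimality of penalized empirical risk minimization in classification. In \emph{COLT}, 2007.

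\bibitem[Li and El~Gamal(2018)]{li}
C.~T. Li and A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 64(11):6967--6978, 2018.

\bibitem[Mehta and Williamson(2014)]{mehta}
N.~A. Mehta and R.~C. Williamson. From stochastic mixability to fast rates. In \emph{NeurIPS}, 2014.

\bibitem[Mhammedi and Williamson(2018)]{mw}
Z.~Mhammedi and R.~C. Williamson. Constant regret, generalized mixability, and mirror descent. In \emph{NeurIPS}, 2018.

\bibitem[Stratonovich(1965)]{stratonovich}
R.~L. Stratonovich. On the value of information. \emph{Izv. Akad. Nauk SSSR, Tekhnicheskaya Kibernetika}, 5:3--12, 1965.

\bibitem[Tsybakov(2003)]{tsybakov}
A.~B. Tsybakov. Optimal rates of aggregation. In \emph{COLT}, 2003.

\bibitem[van Erven et~al.(2012)]{verw}
T.~van Erven, M.~D. Reid, and R.~C. Williamson. Mixability is Bayes risk curvature relative to log loss. \emph{Journal of Machine Learning Research}, 13:1639--1663, 2012.

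\bibitem[van Erven et~al.(2015)]{fast}
T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid, and R.~C. Williamson. Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research}, 16:1793--1861, 2015.

\bibitem[Vovk(1990)]{vovk90}
V.~Vovk. Aggregating strategies. In \emph{COLT}, 1990.

\bibitem[Vovk(1998)]{vovk98}
V.~Vovk. A game of prediction with expert advice. \emph{Journal of Computer and System Sciences}, 56(2):153--173, 1998.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Supporting Results}

We use two results from information theory.

\begin{lemma}[Strong functional representation; {\citealp[Theorem~1]{li}}]\label{lem:sfrl}
Let $U,V$ take finitely many values. On some probability space, the pair $(U,V)$ can be realized together with a finitely-valued $Z$ such that $Z$ is independent of $V$, $U$ is a function of $(V,Z)$, and
$$H(U\mid Z)\le I(U;V)+\log\big(I(U;V)+1\big)+4 .$$
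\end{lemma}

Since $\log(1+x)\le x+0.1$ for $x\ge0$, the right-hand side is at most $2I(U;V)+4.1$.

\begin{lemma}[Prefix codes; {\citealp[Chapter~5]{cover}}]\label{lem:code}
Let $U$ take finitely many values, and let $b\ge1$ be an integer. There is a rooted tree whose leaves are the values of $U$, whose internal nodes have between $2$ and $2^b$ children, and in which $\E\operatorname{depth}(U)\le H(U)/b+1$.
\end{lemma}

The gain obeys the same chain rule as mutual information.

\begin{lemma}\label{lem:chain}
Let $(W,Y)$ be a finite pair, and let the values of $W$ be the leaves of a finite rooted tree. For an internal node $v$, let $p_v$ be the probability that $W$ lies below $v$. Conditionally on this event, let $G_v$ and $I_v$ be the gain and the mutual information between the child of $v$ leading to $W$ and the outcome $Y$. Then
$$G(W;Y)=\sum_vp_vG_v,\qquad I(W;Y)=\sum_vp_vI_v,\qquad\sum_vp_v=\E\operatorname{depth}(W).$$
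\end{lemma}

\begin{proof}
Define $p_v$ also for leaves, and let $Q_v$ be the law of $Y$ given that $W$ lies at or below $v$. Then $p_vG_v=p_vB(Q_v)-\sum_{v'}p_{v'}B(Q_{v'})$, where $v'$ ranges over the children of $v$. The sum over internal nodes telescopes. The same holds with $H$ in place of $B$. The last identity counts the internal nodes above $W$.
\end{proof}

Finally, let $M=(P+Q)/2$, and let $u=(P-Q)/(P+Q)$ on the support of $M$. With $h$ the binary entropy, $\JS(P,Q)=\E_M[1-h(\frac{1+u}2)]$. The series $1-h(\frac{1+u}2)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)\ln2}$ has positive coefficients summing to $1$. Therefore
\begin{equation}\label{eq:chi}
\tfrac12\E_Mu^2\le\JS(P,Q)\le\E_Mu^2 .
\end{equation}

\subsection{Proofs of Section~\ref{sec:upper} (Upper-Bounds)}

\begin{proof}[Proof of Lemma~\ref{lem:dual} (From information to regret)]
{\bf A solution exists.} Fix decisions $\nu_1,\dots,\nu_N$ and weights $\pi$, and put
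$$g(y)=-\lambda\log\sum_i\pi_i2^{-\ell(\nu_i,y)/\lambda}.$$
Only outcomes with $g(y)<\infty$ impose a constraint. Let $F$ be a nonempty finite set of such outcomes, and let $P$ be a distribution on $F$. Draw $Y\sim P$, and given $Y=y$ let $W=i$ with probability $q(i|y)=\pi_i2^{(g(y)-\ell(\nu_i,y))/\lambda}$. Whenever $q(i|y)>0$ we have $g(y)=\ell(\nu_i,y)+\lambda\log(q(i|y)/\pi_i)$. Averaging, and then using the hypothesis,
\begin{align}
\E_Pg&=\E\,\ell(\nu_W,Y)+\lambda I(W;Y)+\lambda\,\KL(\mathrm{law}(W)\,\|\,\pi)\notag\\
&\ge\E B(P_W)+\lambda I(W;Y)\ \ge\ B(P)-\delta .\label{eq:avg}
\end{align}

Let $S$ be the set of $x\in\mathbb R^F$ such that some decision $\nu$ has $\ell(\nu,y)\le x_y$ for all $y\in F$. This set is nonempty, convex, upward closed, and contained in $[0,\infty)^F$. It is closed, by compactness and lower semicontinuity. Suppose $(g(y)+\delta)_{y\in F}\notin S$. Strict separation then gives a vector $P$ with
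$$\E_Pg+\delta<\inf_{x\in S}\sum_yP(y)x_y ,$$
and $P$ can be taken to be a distribution because $S$ is upward closed. As $S\subset[0,\infty)^F$, the inequality survives mixing $P$ with a small multiple of the uniform distribution. So we may assume that $P$ has full support on $F$. A Bayes action for $P$ then has finite losses on $F$, and the infimum is at most $B(P)$. This contradicts \eqref{eq:avg}.

Thus the closed sets $\{\nu:\ell(\nu,y)\le g(y)+\delta\}$, $y\in\Y$, have the finite intersection property. By compactness they have a common element.

\smallskip\noindent{\bf Regret.} Let $L_{t,i}$ be the cumulative loss of expert $i$, and let $\Phi_t=-\lambda\log\big(\frac1N\sum_i2^{-L_{t,i}/\lambda}\big)$. We may assume that some $L_{n,i}$ is finite, so that all $\Phi_t$ are finite. By \eqref{eq:subst}, $\ell(\nu_t,y_t)\le\Phi_t-\Phi_{t-1}+\delta$. Sum over $t$, and use $\Phi_0=0$ and $\Phi_n\le\min_iL_{n,i}+\lambda\log N$.

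\smallskip\noindent{\bf Excess risk.} When the advice consists of actions, the right-hand side of \eqref{eq:subst} is continuous in the weights and the advice. The solution sets then have a closed graph in a compact metric space, so $\nu_t$ can be chosen as a Borel function \citep{krn}.

We now apply the usual online-to-batch conversion, which works for any measurable strategy with regret $r$. Run the strategy on the sample with advice $f_i(X_t)$. Let $\hat f_t(x)$ be the decision it would take in round $t$ if $X_t$ were $x$, and let $\hat f=\frac1n\sum_t\hat f_t$. Since $\hat f_t$ is independent of $(X_t,Y_t)$, for every $i$ we have
\begin{equation}\label{eq:batch}
\E\,\ell(\hat f(X),Y)=\frac1n\E\sum_{t=1}^n\ell(\hat f_t(X_t),Y_t)\le\E\,\ell(f_i(X),Y)+\frac rn .
\end{equation}
Take $r=\lambda\log N+n\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two} (Two values)]
We may assume that $\omega(\epsilon)<\infty$, that $W\in\{0,1\}$, and that $p=\Prob(W=1)\in(0,1)$. For $t\in[0,1]$, put $P_t=(1-t)P_0+tP_1$.

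\smallskip\noindent{\bf A random walk.} For $t\in(0,1)$ and $0\le s\le\bar t=\min\{t,1-t\}$, the quantity $\JS(P_{t-s},P_{t+s})$ is continuous in $s$ and vanishes at $s=0$. If its value at $s=\bar t$ is at most $\epsilon$, call $t$ \emph{terminal} and set $s(t)=\bar t$. Otherwise choose $s(t)<\bar t$ at which its value is exactly $\epsilon$.

Start at $T_0=p$, and move from $T_k$ to $T_k\pm s(T_k)$ with equal probabilities. Freeze the walk at the first time $\tau$ at which it reaches $\{0,1\}$. Then $(T_k)$ is a bounded martingale. (If all points are terminal, this is the simulation of a biased coin by fair coins of \citealp{knuth}.)

\smallskip\noindent{\bf Number of steps.} A step from a terminal point ends the walk with probability at least $1/2$. So the expected number of such steps is at most $2$.

In conditional expectation, a step from a non-terminal point lowers $H(P_{T_k})$ by exactly $\epsilon$, and no step raises it. By concavity and $\E T_k=p$,
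$$H(P_p)-\E H(P_{T_k})\le H(P_p)-(1-p)H(P_0)-pH(P_1)=I(W;Y)$$
for every $k$. So the expected number of steps from non-terminal points is at most $I(W;Y)/\epsilon$. Altogether $\E\tau\le I(W;Y)/\epsilon+2$. In particular $\tau$ is finite almost surely, and $\Prob(T_\tau=1)=p$.

\smallskip\noindent{\bf Total gain.} In conditional expectation, a step from $t$ lowers $B(P_{T_k})$ by $J(P_{t-s(t)},P_{t+s(t)})\le\omega(\epsilon)$. Hence $B(P_p)-\E B(P_{T_k})\le\omega(\epsilon)\E\tau$. The function $t\mapsto B(P_t)$ is bounded, and $T_k=T_\tau$ for $k\ge\tau$. By bounded convergence, the left-hand side tends to $G(W;Y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:many} (Any number of values)]
Write $I=I(W;Y)$.

\smallskip\noindent{\bf Part (a).} We may assume $\omega(\epsilon)<\infty$. Fix $c>\omega(\epsilon)$, and let $m=\lceil1/\epsilon\rceil\le2/\epsilon$. By Lemma~\ref{lem:two}, Lemma~\ref{lem:dual} applies with $N=2$, $\lambda=c/\epsilon$ and $\delta=2c$. So over $m$ rounds, against any two experts who output decisions, Algorithm~\ref{alg} has regret at most
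\begin{equation}\label{eq:twoexperts}
c/\epsilon+2mc\le3mc .
\end{equation}

Let $(W_t,Y_t)_{t\le m}$ be independent copies of $(W,Y)$. Put $U=(W_1,\dots,W_m)$ and $V=(Y_1,\dots,Y_m)$, so that $I(U;V)=mI$. Take $Z$ from Lemma~\ref{lem:sfrl}. For each value $z$, take the binary tree of Lemma~\ref{lem:code} for the law of $U$ given $Z=z$. The depth of $U$ in the tree selected by $Z$ satisfies
\begin{equation}\label{eq:depth}
\E\operatorname{depth}_Z(U)\le H(U\mid Z)+1\le2mI+5.1 .
\end{equation}

We turn each tree into a strategy. Let $a_w$ be a Bayes action for $P_w$. The leaf $u=(u_1,\dots,u_m)$ plays $a_{u_t}$ in round $t$. Each internal node runs the two-expert algorithm on the decisions of its children. Let $\nu_t$ be the decision of the root. It is a function of $z$ and the first $t-1$ outcomes. Applying \eqref{eq:twoexperts} along the path from the root to $u$ gives
$$\sum_{t=1}^m\ell(\nu_t,y_t)\le\sum_{t=1}^m\ell(a_{u_t},y_t)+3mc\cdot\operatorname{depth}_z(u).$$
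This holds for every $z$, every leaf $u$ and every sequence of outcomes. We may therefore substitute $z=Z$, $u=U$ and $y_t=Y_t$, and take expectations.

Since $Z$ is independent of $V$, the outcome $Y_t$ is independent of $(Z,Y_1,\dots,Y_{t-1})$. Hence $\E\,\ell(\nu_t,Y_t)\ge B(P_Y)$. On the other side, $\E\,\ell(a_{W_t},Y_t)=\E B(P_W)$. Dividing by $m$ and using \eqref{eq:depth},
$$G(W;Y)\le3c\,(2mI+5.1)\le c\,(12I/\epsilon+16).$$
Let $c\downarrow\omega(\epsilon)$.

\smallskip\noindent{\bf Part (b).} Apply Lemma~\ref{lem:sfrl} with $U=W$ and $V=Y$. Let $G_z$ be the gain of the pair $(W,Y)$ conditionally on $Z=z$. Conditioning on $Z$ leaves the law of $Y$ unchanged, and $B$ is concave, so $G(W;Y)\le\E G_Z$. Lemmas~\ref{lem:code} and~\ref{lem:chain} give $G_z\le\Gamma_b\,(H(W\mid Z=z)/b+1)$. Therefore
$$G(W;Y)\le\Gamma_b\Big(\frac{2I+4.1}b+1\Big)\le\Gamma_b\Big(\frac{2I}b+6\Big).\qedhere$$
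\end{proof}

\subsection{Proofs of Section~\ref{sec:lower} (Lower-Bounds)}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
In each part we construct at most $N$ predictors, repeating one if necessary, and a prior on finitely many finitely supported distributions. We bound the average excess risk of an arbitrary learner. This bounds $\Exc(N,n)$. By \eqref{eq:batch} it also bounds $\Reg(N,n)/n$, since measurability is automatic on finite supports. We write $r_P(\nu)=\ell(\nu,P)-B(P)\ge0$, and denote the sample by $D$.

\smallskip\noindent{\bf Part (a).} Let $k=\lfloor\log N\rfloor$, let $X$ be uniform on $\{1,\dots,k\}$, and let $\theta$ be uniform on $\{0,1\}^k$. Given $X=j$, the outcome has law $P$ if $\theta_j=0$ and law $Q$ if $\theta_j=1$. The predictor $f_\theta$ plays the corresponding Bayes action at each $j$.

Every decision satisfies $r_P(\nu)+r_Q(\nu)\ge2J(P,Q)$. Let $\rho_j=\Prob(\theta_j=1\mid D)$ and $e_j=\E\min\{\rho_j,1-\rho_j\}$. The average excess risk is
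$$\frac1k\sum_j\E\Big[(1-\rho_j)\,r_P(\hat f(j))+\rho_j\,r_Q(\hat f(j))\Big]\ge\frac{2J(P,Q)}k\sum_je_j .$$

Condition on the sampled inputs, which are independent of $\theta$. The outcomes at other points are independent of $\theta_j$ and the outcomes at $j$, taken jointly. The outcomes at $j$ are i.i.d.\ given $\theta_j$, and each has mutual information $\JS(P,Q)$ with $\theta_j$. Their expected number is $n/k$. Hence $I(\theta_j;D)\le\frac nk\JS(P,Q)\le\frac12$. By concavity of the binary entropy,
$$h(e_j)\ge\E h(\rho_j)=1-I(\theta_j;D)\ge\tfrac12>h(0.1).$$
Thus $e_j\ge0.1$, and the average excess risk is at least $J(P,Q)/5$.

\smallskip\noindent{\bf Part (b).} Take a finite pair in which $W$ has at most $2^b$ values. Let $X$ equal $0$ with probability $1/2$, and each of $1,\dots,n$ with probability $1/(2n)$. Let $\theta_1,\dots,\theta_n$ be independent copies of $W$. The outcome has law $P_{\theta_j}$ at $j\ge1$, and law $P_Y$ at $0$. The predictor $f_\theta$ plays a Bayes action at each point, so there are at most $2^{bn}\le N$ predictors.

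The excess risk at every point is nonnegative. A point $j\ge1$ is absent from the sample with probability at least $1/2$. On that event the posterior of $\theta_j$ is its prior, so the conditional excess risk at $j$ is
$$\ell(\hat f(j),P_Y)-\E B(P_W)\ge G(W;Y).$$
The average excess risk is therefore at least $n\cdot\frac1{2n}\cdot\frac12\,G(W;Y)$. Take the supremum over pairs.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:binary} and Remark~\ref{rem:det}}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
For $0\le p<q\le1$, let $K(t)=\frac12\max\{0,\min\{t-p,q-t\}\}$, and note that $K(t)\le\bar t/2$. Integration by parts, with monotone convergence if $p=0$ or $q=1$, gives
$$J(p,q)=\int_0^1K(t)\big(-B''(t)\big)\,dt,\qquad\JS(p,q)=\frac1{\ln2}\int_0^1\frac{K(t)}{t(1-t)}\,dt\ge\int_0^1\frac{K(t)}{\bar t}\,dt .$$
Suppose $\JS(p,q)\le\epsilon$. Splitting the first integral according to whether $\bar t\le\epsilon$,
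$$J(p,q)\lesssim\int_0^\epsilon\frac{\psi(t)}t\,dt+\frac{\psi(\epsilon)}\epsilon\,\JS(p,q)\le\Big(\frac1\beta+1\Big)\psi(\epsilon).$$
Conversely, \eqref{eq:chi} gives $\JS(0,\epsilon)\le\E_M|u|=\epsilon$, while $J(0,\epsilon)\gtrsim\int_0^{\epsilon/2}\frac{\psi(t)}{2t}\,dt\ge\psi(\epsilon)/4$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:det}]
Suppose the condition holds. By iteration, every finite mixture of actions with dyadic weights is dominated by an action. By compactness and continuity, so is every finite mixture. Now let $\nu$ be any decision, and let $F$ be a finite set of outcomes on which it has finite loss. The mean of an integrable random vector in $\mathbb R^F$ lies in the convex hull of its values. So on $F$ the loss of $\nu$ equals that of a finite mixture, and some action dominates $\nu$ on $F$. The finite intersection property gives an action that dominates $\nu$ on all of $\Y$.

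Suppose instead that the condition fails for $a,a'$, and put $g=\frac12\ell(a,\cdot)+\frac12\ell(a',\cdot)$. The open sets $\{a'':\ell(a'',y)>g(y)+\delta\}$, over $y\in\Y$ and $\delta>0$, cover $\A$. By compactness a single $\delta$ suffices. Let the two experts always play $a$ and $a'$, and answer each action $a''$ of the learner with an outcome $y$ such that $\ell(a'',y)>g(y)+\delta$. Both experts have finite loss, and the learner's total loss exceeds their average by at least $\delta n$.
\end{proof}

\end{document}
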